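# The Statistical Price of Transmission in Estimating Infectious Disease Prevalence under Repeated Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prevalence estimators for test-and-isolate programs are meant to work without a transmission model, yet isolation and contact tracing let one person's test alter everyone else's data. We determine how much accuracy this can cost. We assume that individual records take finitely many values, that each person's testing has its own independent randomness, and that the epidemic reacts to testing only through past signals such as positive results. If the testing program is known, the cost is zero. At every population size $M$, the minimax exponential risk over all epidemics equals that for independent individuals, and the minimax mean squared errors agree to first order. This yields finite-sample confidence intervals. If $d$ testing probabilities are unknown, multiplying the population by $d$ times a logarithmic factor restores the accuracy available under independence, up to an ordinary sampling error. The factor $d$ cannot be removed. Under once-per-period testing in $d\le\sqrt M$ strata, error of order $M^{-1/2}$ is attainable without transmission, but every estimator has bias of order at least $\sqrt{d/M}$ under some epidemic.

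## 1 Introduction

Universities, employers and other institutions responded to COVID-19 by testing their members repeatedly and isolating those who tested positive. Such programs generate daily data on prevalence, but the people tested on a given day are not a representative sample. Schnell, Wascher and Rempala (2024) showed that the schedule alone biases the test-positive rate, and they corrected it with a Horvitz–Thompson (HT) estimator. Lee et al. (2026a) gave this estimator a counterfactual justification and extended it to symptomatic testing and contact tracing. Its appeal is that only testing has to be modeled.

These papers establish unbiasedness with correct weights. They leave open how accurate an estimator can be when transmission is unspecified. The variance formula of Schnell et al. requires known weights and testing that is independent between individuals. Otherwise intervals come from resampling, with coverage supported by simulation (Lee et al., 2026a,b). The difficulty is that a single detection may avert an outbreak, trigger further tests and change the estimand itself.

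General theory for interference does not settle the question. Unrestricted interference can rule out consistent estimation of causal effects (Basse and Airoldi, 2018). Positive results typically limit the dependence between units (Sävje, Aronow and Hudgens, 2021; Wang and Jetsupphasuk, 2021) or condition on the past and use sequential randomization (Bojinov, Rambachan and Shephard, 2021; Malenica et al., 2022). Weighting by sequential testing probabilities fails under weekly testing, because a person tested on Monday has no scheduled test on Tuesday.

This paper compares the best accuracy over all epidemics with the best accuracy for independent individuals. Under the two assumptions of Section 2, the answer depends on whether the testing program is known.

- For a known program, transmission costs nothing in minimax risk. The equality is exact for exponential loss and holds to first order for squared error (Theorem 2).
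- With $d$ unknown testing probabilities, the cost in population size is at most $d$ times a logarithmic factor, up to an ordinary sampling error (Theorem 4).
- A factor of order $d$ is already necessary for stratified once-per-period testing with perfect tests (Theorem 5). Its cause is a feedback bias that no estimator removes.

Section 2 sets up the model, and Section 3 treats known programs. Section 4 gives explicit estimators for scheduled, symptomatic and contact-tracing tests. Section 5 treats unknown programs, and Section 6 discusses implications and limitations. Proofs are in the Appendix.

## 2 Formulation

Individuals $i=1,\dots,M$ are followed on days $s=1,\dots,T$. Each day, individual $i$ receives an *input* $X_i(s)$ and produces a *signal* $Y_i(s)$ and a *private response* $D_i(s)$. All three take values in finite sets. Bars denote histories, and bold symbols collect all individuals.

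In the usual application the input contains the state (Well, Infectious or Removed), symptoms, contact-tracing calls and covariates. The signal indicates a positive test, and the private response records whether and why a test was taken. If negative tests can affect behavior or transmission, they should be included in the signal.

The *record* of individual $i$ is $\xi_i=(\bar X_i(T),\bar Y_i(T),\bar D_i(T))$. The analyst sees a fixed function $O_i$ of it. Let $\psi(\xi_i)$ indicate that $i$ is Infectious on a fixed day $t$. The target is the realized count
$$I_+=\sum_{i=1}^M\psi(\xi_i).$$
The number $R_+$ of Removed individuals on day $t$ is observed, so an estimate or interval for $I_+$ gives one for the prevalence $I_+/(M-R_+)$.

### 2.1 Assumptions

**Assumption 1 (Private testing randomness).** There are independent, identically distributed seeds $\omega_1,\dots,\omega_M$ such that
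$$(D_i(s),Y_i(s))=f_s(\bar X_i(s),\omega_i).$$

**Assumption 2 (Time-ordered transmission).** There is a random element $V$, independent of the seeds, such that
$$X_i(s)=e_{i,s}\big(V,\bar{\mathbf X}(s-1),\bar{\mathbf Y}(s-1)\big).$$
This input lies in a specified nonempty *admissible set*, which depends only on $(\bar X_i(s-1),\bar Y_i(s-1))$.

Both assumptions hold throughout. The functions $f_s$ and the law of the seeds form the *program*, which comprises the schedule and the test's error rates. The measurable functions $e_{i,s}$ and the law of $V$ form the *epidemic*. They are otherwise arbitrary, so any contact network, superspreading event or tracing policy driven by past signals is allowed.

Admissible sets express what is known about one person's course of disease, such as the absence of undetected recoveries. The four simulation designs of Lee et al. (2026a) fit this formulation.

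Let $\mathcal P$ be the set of possible laws of a record when $M=1$. It is a polytope, being the convex hull of the laws produced by the finitely many deterministic one-person epidemics. A population is *without transmission* if it consists of $M$ independent copies of a one-person epidemic. Infections and tracing calls then come from outside, and the records are i.i.d. with a law in $\mathcal P$.

**Table 1.** Further notation.

| Symbol or term | Meaning |
|---|---|
| $Pg$, $P^O$ | Expectation of $g$ under $P$; law of the observed part |
| $\hat P$ | Empirical law of the $M$ records |
| Score $h$ | A real function of the observed part of a record |
| $\hat I_h$ | The estimator $\sum_i h(O_i)$ |
| Null function $\phi$ | $P\phi=0$ for every $P\in\mathcal P$ |
| Unbiased score | A score for which $h-\psi$ is null |

## 3 Known Testing Programs

### 3.1 Reduction to a Single Individual

Records can be very strongly dependent under Assumption 2. Nevertheless, several consequences of independence survive.

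**Theorem 1 (One-person reduction).** *Under every epidemic, each $\xi_i$ has a law in $\mathcal P$, and the following hold.*

*(a) For nonnegative functions $g_1,\dots,g_M$,*
$$\mathbb E\prod_i g_i(\xi_i)\le\prod_i\max_{P\in\mathcal P}Pg_i .$$

*(b) For null functions $\phi_i$ and any nonempty set $S$ of individuals, $\mathbb E\prod_{i\in S}\phi_i(\xi_i)=0$.*

*(c) If $K$ is the number of records that are possible under $\mathcal P$, then*
$$\mathbb E\min_{P\in\mathcal P}\mathrm{KL}(\hat P\,\|\,P)\le (K-1)/M .$$

The proof shows that the seeds stay independent given all inputs and signals. Part (a) then follows by the backward induction used for parallel repetition of interactive proofs (Goldreich, 1999, Appendix C), with the epidemic as the prover.

By part (b), the individual errors of an unbiased score are uncorrelated on every network:
$$\mathbb E(\hat I_h-I_+)=0,\qquad \mathbb E(\hat I_h-I_+)^2=\sum_i\mathbb E\{h(O_i)-\psi(\xi_i)\}^2. \tag{1}$$

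Time order is essential here. Suppose that each person is tested with probability $1/2$, and is infectious exactly when an odd number of the others are tested that same day. Each person's status is independent of their own test. Yet with probability $1/2$ the infectious are precisely those tested, and the data look as if everyone were infectious.

### 3.2 Minimax Risk

For $\lambda>0$, the *exponential risk* of an estimator $\hat I$ over a class of epidemics is the supremum over that class of
$$\max\big\{\mathbb E e^{\lambda(\hat I-I_+)},\ \mathbb E e^{-\lambda(\hat I-I_+)}\big\}.$$
This is the quantity from which Chernoff confidence bounds are built. Define
$$\rho_\lambda(P,Q)=\sum_o\Big(P[e^{-\lambda\psi};O=o]\;Q[e^{\lambda\psi};O=o]\Big)^{1/2},\qquad a_\lambda=\max_{P,Q\in\mathcal P}\rho_\lambda(P,Q).$$
Also define
$$\Delta=\max\{Q\psi-P\psi:\ P,Q\in\mathcal P,\ P^O=Q^O\},\qquad v=\inf_{h\text{ unbiased}}\ \max_{P\in\mathcal P}P(h-\psi)^2 .$$
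Thus $\Delta=0$ means that prevalence is identified without transmission. All of these quantities concern one person.

**Theorem 2 (No cost of transmission under a known program).** *Suppose that the program is known. Each statement below holds both over all epidemics and over populations without transmission.*

*(a) For every $M$ and $\lambda$, the minimax exponential risk is exactly $a_\lambda^M$. For each $a>a_\lambda$, some score $h$, not depending on $M$, has risk at most $a^M$. Hence*
$$\hat I_h\pm\lambda^{-1}\{M\log a+\log(2/\alpha)\}$$
*contains $I_+$ with probability at least $1-\alpha$.*

*(b) As $M\to\infty$ with the program and $T$ fixed, the minimax mean squared error is $\{\Delta^2/4+o(1)\}M^2$ if $\Delta>0$. If $\Delta=0$, then $v<\infty$ and it is $\{v+o(1)\}M$.*

The score in (a) comes from the saddle-point method that Juditsky and Nemirovski (2009) developed for independent observations; see also Polyanskiy and Wu (2019). Those results determine minimax risks up to constants. Here the tilted affinity $\rho_\lambda$ gives an exact lower bound for the realized count, and Theorem 1 shows that no epidemic raises it.

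Theorem 2 assumes nothing about positivity, recoveries or reinfection. These affect the answer only through the one-person set $\mathcal P$. In particular, $I_+/M$ can be estimated consistently, uniformly over all epidemics, if and only if prevalence is identified without transmission.

## 4 Scheduled Testing with Symptomatic and Contact-Tracing Tests

We now solve the one-person problem for a class of programs that includes all three kinds of test. Take $T=t$.

**Assumption 3 (Appointments with additional tests).** A seed consists of appointment indicators $A(1),\dots,A(t)$ with a known joint law, together with independent test errors. A nonremoved individual is tested on any day with an appointment, symptoms or a tracing call. Specificity is one, and sensitivity is a known $\eta>0$. The signal $Y(s)$ indicates a positive test. The analyst sees results, removal status, symptoms, calls, and $A(s)$ on nonremoved days.

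Removal begins exactly on the day after a positive test, and $\pi=\mathbb P[A(t)=1]\in(0,1)$. For some day $r$ with $0\le r<t$:

1. appointments after day $r$ are independent of those up to day $r$;
2. after day $r$, an Infectious individual remains so until testing positive;
3. anyone who tests positive after day $r$ is not cleared by day $t$.

Inputs are otherwise unrestricted.

With $r$ the end of the previous week, this covers weekly testing with freshly drawn appointments and at least a week of isolation. Earlier cases may be cleared and reinfected. With $r=0$ it covers any appointment law without clearance, including max-gap and min-max regimens.

Let $\tau$ be the day of an individual's first positive test after $r$, with $\tau=\infty$ if there is none. If $\tau<t$, let $q$ be the probability, under the appointment law, that $A(t)=1$ given the values of $A$ recorded on days $r+1,\dots,\tau$. Let $Y_*$ be the number of individuals with $\tau<t$.

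The benchmark is the *one-day survey*, which tests each person once with probability $\pi$, using the same test, with no isolation or tracing.

**Theorem 3 (Comparison with a one-day survey).** *Let Assumption 3 hold, and put $p=\eta\pi$.*

*(a) For every $M$ and $\lambda$, the minimax exponential risk over all epidemics equals that of the one-day survey. Both problems have $\Delta=0$ and*
$$v=\min_c\max\Big\{c^2\frac{1-\pi}{\pi},\ (1-c)^2\frac{1-\pi}{\pi}+\frac{1-\eta}{\eta\pi}\Big\}.$$

*(b) The score*
$$h=\frac{A(t)Y(t)}{p}+\mathbb 1\{\tau<t\}\Big(\frac q\pi-1\Big) \tag{2}$$
*is unbiased. Under every epidemic its mean squared error is at most $(1/p-1)\,\mathbb E(I_++Y_*)$, and is estimated without bias by $\sum_i\{h(O_i)^2+h(O_i)-2A_i(t)Y_i(t)/p\}$.*

*(c) Let $\kappa(\lambda)=\log(1-p+pe^{\lambda/p})-\lambda$, and fix a probability measure $\nu$ on $\mathbb R$. With $h$ as in (2), the interval*
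$$\Big\{x\ge0:\ \int\exp\big[\lambda(\hat I_h-x)-(x+Y_*)\kappa(\lambda)\big]\,\nu(d\lambda)<1/\alpha\Big\}$$
*contains $I_+$ with probability at least $1-\alpha$ under every epidemic.*

The proof replaces the missing day-$t$ test of each isolated person by its conditional expectation. The error bound in (b) depends on the number of recent infections and not on $M$, and no stratification on symptom or tracing history is needed.

For example, suppose that one appointment is drawn uniformly from a period of $L$ days. Each scheduled positive today counts $L/\eta$. Each person isolated earlier in the period, having taken their scheduled test, counts $-1$. A person who was present from the start and was detected on the $j$th day, before both day $t$ and their appointment, counts $j/(L-j)$.

## 5 Testing Probabilities Estimated from Data

When individuals choose their own test days, the program is known only to lie in a family indexed by $\theta\in\Theta$. Write $\mathcal P_\theta$ for the corresponding polytopes.

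### 5.1 An Upper Bound on the Cost

**Theorem 4 (Sufficient population size).** *Suppose that $m$ i.i.d. observed records suffice to estimate $P\psi$ within $\varepsilon$ with probability at least $0.9$, uniformly over $P\in\bigcup_\theta\mathcal P_\theta$.*

*(a) If $\Theta$ has at most $N$ elements and $M\ge6m\log(2N/\alpha)$, then some estimator satisfies*
$$|\hat I-I_+|\le M(\varepsilon+m^{-1/2})$$
*with probability at least $1-\alpha$, for every $\theta$ and every epidemic.*

*(b) Suppose that $\Theta\subset[0,1]^d$, and that $\theta$ enters the program only through at most $b$ comparisons per individual, each between a fresh uniform variable and a coordinate of $\theta$. Then (a) holds with $N=\lceil bM/\alpha\rceil^d$ and probability $1-2\alpha$.*

The estimator combines one score for each pair of programs, following the treatment of unions of convex sets by Juditsky and Nemirovski (2018).

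### 5.2 Feedback Bias

The factor $d$ is needed even in a very simple design. Consider one period of $t\ge2$ days, with perfect tests, no additional tests, no undetected recoveries and no clearance. The first input assigns each person an observed stratum $j\in\{1,\dots,d\}$.

Each person has exactly one appointment. It falls on day $t$ with an unknown probability $\pi_j\in[\pi_-,\pi_+]$, where $0<\pi_-<\pi_+<1$. Otherwise it falls on a uniformly chosen earlier day.

Let $n_j$ be the size of stratum $j$, and let $\hat p_j$ be its test-positive rate on day $t$, set to zero if nobody is tested. The HT estimator with estimated weights is
$$\hat I^{\mathrm{HT}}=\sum_jn_j\hat p_j-R_+ .$$

**Theorem 5 (Unavoidable cost of unknown testing probabilities).** *In this design there are constants $c,C>0$, depending only on $\pi_\pm$, such that the following hold for $M\ge C$ and $d\le M$.*

*(a) The mean squared error of $\hat I^{\mathrm{HT}}$ is at most $C(M+d^2)$ without transmission, and at most $CdM$ under every epidemic. If the $\pi_j$ are known, an unbiased estimator has mean squared error at most $CM$ under every epidemic.*

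*(b) For every estimator $\hat I$ that does not use the $\pi_j$, there are values of the $\pi_j$ and an epidemic with*
$$|\mathbb E(\hat I-I_+)|\ge c\sqrt{dM}.$$
*If $d\ge C$, there are also values and an epidemic with $\mathbb P\big[|\hat I-I_+|\ge c\sqrt{dM}\big]\ge1/3$.*

The minimax mean squared error is therefore of order $dM$. For $d\le\sqrt M$, transmission alone leaves it at $O(M)$, and so do unknown weights alone. The two together multiply it by $d$. Taking $m\ge d^2$ and $\varepsilon$ of order $m^{-1/2}$ shows that the population size in Theorem 4(b) is sharp up to its logarithm.

The mechanism is as follows. By chance, a first wave of infections contains too many or too few people with day-$t$ appointments. This changes the number isolated, which in turn changes the size of a second wave. When $\pi_j$ is unknown, the analyst cannot separate this effect from a small change in $\pi_j$. The proof constructs two mixtures of epidemics with exactly the same data distribution and different expected counts.

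These epidemics have no undetected recoveries, and they satisfy the positivity and independence-from-others'-states assumptions of Lee et al. (2026a). That paper attributes the bias from estimated weights to Jensen's inequality. Feedback is a separate source of bias. On the prevalence scale it also vanishes for fixed $d$, but it need not be small relative to the standard error.

A similar dimension factor occurs in linear regression with adaptively chosen covariates (Khamaru et al., 2021; Lin et al., 2023). Here the design is not adaptive, and it is the population that responds. Robins and Ritov (1997) showed that known sampling probabilities matter for independent data when strata are sparse. Theorem 5 applies even when every stratum is large.

### 5.3 Stable Epidemics

For a fixed program, feedback has no first-order effect on smooth estimators if the epidemic obeys a law of large numbers. No rate of convergence is required.

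**Theorem 6 (Limit distribution).** *Fix $T$ and a program, known or not. Consider epidemics with $M\to\infty$ for which $\hat P\to P_0$ in probability, where $P_0$ is nonrandom. Let $\hat I=M\Psi(\hat P^O)$, where $\Psi$ is continuously differentiable near $P_0^O$, with gradient $\dot\Psi$ at that point. Suppose that $\Psi(P^O)=P\psi$ for all $P\in\mathcal P$ near $P_0$. Then*
$$M^{-1/2}(\hat I-I_+)\ \Rightarrow\ N\big(0,\operatorname{Var}_{P_0}\{\dot\Psi(O)-\psi\}\big).$$

This is the same limit as for i.i.d. records with law $P_0$. It holds even if $I_+$ itself fluctuates on a scale much larger than $\sqrt M$.

## 6 Discussion

Under Assumptions 1 and 2, a known program can be designed and analyzed one person at a time. Identification and the minimax risks of Theorem 2 then carry over to every transmission process. This gives a reason to assign test days by a recorded lottery, even when self-selected days would be unconfounded.

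The results have several limits. Independent seeds exclude fixed daily quotas and unrecorded coordination of test days. The optimization in Theorem 2 does not grow with $M$, but it can grow exponentially with $T$ outside explicit cases such as Section 4. A logarithm separates Theorems 4 and 5. Finally, Theorem 5 is a worst-case statement, and we have not measured feedback bias in simulated or real outbreaks.

## Appendix: Proofs

We use the following case of the minimax theorem of Sion (1958). Let a real continuous function on a product of two convex sets, one of them compact, be convex in the first argument and concave in the second. Then the infimum over the first argument and the supremum over the second can be exchanged.

### A.1 Proof of Theorem 1

Individual $i$ faces a one-person epidemic whose outside randomness is $V$ together with the other seeds. Hence $\xi_i$ has a law in $\mathcal P$.

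For the remaining claims, condition on $V$. Append a day $T+1$ with a dummy input and signal $\bar D_i(T)$, so that a record becomes a history of inputs and signals. For such a history $u$, let $\Omega(u)$ be the set of seeds that produce its signals when given its inputs.

By induction on the day, a joint history $(u_1,\dots,u_M)$ whose inputs obey the epidemic's rule occurs exactly when $\omega_i\in\Omega(u_i)$ for all $i$. This is a product event. Given the joint history, the next inputs $x_i$ are therefore fixed, and the next signals are independent with laws
$$k(y\mid u_i,x_i)=\mathbb P[\omega\in\Omega(u_i,x_i,y)]\,/\,\mathbb P[\omega\in\Omega(u_i)]. \tag{3}$$
The kernel $k$ does not depend on the epidemic.

(a) Set $G_i=g_i$ on complete records, and define backward
$$G_i(u)=\max_{x\text{ admissible}}\sum_yk(y\mid u,x)\,G_i(u,x,y).$$
By (3), $\prod_iG_i(u_i)$ is a supermartingale over days. Hence $\mathbb E\prod_ig_i(\xi_i)\le\prod_iG_i(\varnothing)$. The maximizing inputs define a one-person epidemic, so $G_i(\varnothing)=Pg_i$ for some $P\in\mathcal P$.

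(b) By (a), the polynomial $z\mapsto\mathbb E\prod_{i\in S}\{1+z_i\phi_i(\xi_i)\}$ is at most one near the origin. Its average over all sign changes of the coordinates is one. It therefore equals one near the origin, and all its nonconstant coefficients vanish.

(c) Let $\tilde P\in\mathcal P$ arise from the one-person epidemic that draws its input at history $u$ with the empirical frequencies among individuals who reached $u$. At unvisited histories it chooses any admissible input. For a node $w=(u,x)$, let $n_w$ be the number of visitors and $\hat k_w$ the empirical law of their next signals. The chain rule gives
$$M\,\mathrm{KL}(\hat P\,\|\,\tilde P)=\sum_wn_w\,\mathrm{KL}(\hat k_w\,\|\,k_w).$$
By (3), the counts at $w$ are multinomial given the past. Since $\mathrm{KL}\le\chi^2$, the expected term at $w$ is at most the number of possible signals there, minus one. In a rooted tree with $K$ leaves, the numbers of children minus one sum to $K-1$ over the internal nodes. ∎

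### A.2 Proof of Theorem 2

**Lemma 1.** *Let $\mathcal P,\mathcal Q$ be compact convex sets of record laws, and let $a>\max_{\mathcal P\times\mathcal Q}\rho_\lambda$. Then some score $h$ satisfies $Pe^{\lambda(h-\psi)}\le a$ on $\mathcal P$ and $Qe^{-\lambda(h-\psi)}\le a$ on $\mathcal Q$.*

*Proof.* Write $p_o=P[e^{-\lambda\psi};O=o]$ and $q_o=Q[e^{\lambda\psi};O=o]$. The function
$$\log\sum_op_oe^{\lambda h(o)}+\log\sum_oq_oe^{-\lambda h(o)}$$
is convex in $h$ and concave in $(P,Q)$. Its infimum over $h$ is $2\log\rho_\lambda(P,Q)$. Indeed, Cauchy–Schwarz gives the lower bound, which is approached by $e^{2\lambda h(o)}=(q_o+\epsilon)/(p_o+\epsilon)$ as $\epsilon\downarrow0$. By the minimax theorem, some $h$ makes the product of the two maxima less than $a^2$. Add a constant to $h$ to make them equal. ∎

(a) Lemma 1 with $\mathcal Q=\mathcal P$ and Theorem 1(a) give risk at most $a^M$ over all epidemics. Markov's inequality gives the interval.

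Conversely, take any estimator and any $P,Q\in\mathcal P$. For i.i.d. records, Cauchy–Schwarz gives
$$\mathbb E_Pe^{\lambda(\hat I-I_+)}\;\mathbb E_Qe^{-\lambda(\hat I-I_+)}=\Big(\sum_{\mathbf o}e^{\lambda\hat I(\mathbf o)}\prod_ip_{o_i}\Big)\Big(\sum_{\mathbf o}e^{-\lambda\hat I(\mathbf o)}\prod_iq_{o_i}\Big)\ge\rho_\lambda(P,Q)^{2M}.$$
The risk is thus at least $a_\lambda^M$ even without transmission.

(b) Linear programming duality gives
$$\min_h\max_{P,Q\in\mathcal P}\{P(h-\psi)-Q(h-\psi)\}=\Delta .$$
After adding a constant, some score therefore has $|P(h-\psi)|\le\Delta/2$ on $\mathcal P$.

*The case $\Delta>0$.* Hoeffding's lemma and Theorem 1(a) give
$$\mathbb Ee^{\pm\lambda(\hat I_h-I_+)}\le\exp(M\lambda\Delta/2+CM\lambda^2),$$
with $C$ depending only on $h$. Taking $\lambda=M^{-1/2}$ shows that the root mean squared error is at most $M\Delta/2+O(\sqrt M)$. Conversely, the two i.i.d. populations that attain $\Delta$ have the same data law. Any estimator has biases differing by $M\Delta$ under them, so one of its mean squared errors is at least $M^2\Delta^2/4$.

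*The case $\Delta=0$.* Unbiased scores now exist, and (1) gives the upper bound $Mv$.

Let $v(P)$ be the minimum of $P(h-\psi)^2$ over unbiased scores. By the minimax theorem, $v=\sup_Pv(P)$. Since $v(\cdot)$ is concave and nonnegative, the supremum may be restricted to the relative interior of $\mathcal P$. Fix $P_0$ there, noting that it charges every possible record. Let $h$ attain $v(P_0)$, and put
$$g=h-P_0[\psi\mid O],\qquad\gamma=P_0g^2.$$

Optimality gives $P_0(gg')=0$ for every null score $g'$. Hence the signed measure $gP_0^O$ lies in the span of $\{P^O:P\in\mathcal P\}$. Write it as $\mu^O$, with $\mu$ in the span of $\mathcal P$. Its total mass is $P_0g=0$, so $P_u=P_0+u\mu$ lies in $\mathcal P$ for small $|u|$.

The Fisher information $\mathcal I(u)$ of $P_u^O$ satisfies $\mathcal I(0)=\gamma$. Put $b_u=P_u[\psi\mid O]$. Differentiating $P_u(\psi-b_u)=0$ and using $\mu\psi=\mu h$ gives $P_0\dot b_0=\mu g=\gamma$. For i.i.d. records,
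$$\mathbb E_u(\hat I-I_+)^2=\mathbb E_u\Big\{\hat I-\sum_ib_u(O_i)\Big\}^2+MP_u(\psi-b_u)^2. \tag{4}$$

We bound the first term by the van Trees argument (Gill and Levit, 1995). Let $\varpi$ be a smooth prior density on a small interval around zero that vanishes at the endpoints and has finite information $\mathcal I_\varpi$. Multiply $\hat I-\sum_ib_u(O_i)$ by the $u$-derivative of the joint density, integrate by parts, and apply Cauchy–Schwarz. The prior mean of the first term in (4) is then at least
$$\frac{\big(M\int P_u\dot b_u\,\varpi(u)\,du\big)^2}{M\int\mathcal I(u)\,\varpi(u)\,du+\mathcal I_\varpi}.$$
Divide by $M$, let $M\to\infty$, and then shrink the interval. This gives the lower bound $\gamma$, which is trivial if $\gamma=0$. Adding the second term of (4) gives $\gamma+P_0(\psi-b_0)^2=v(P_0)$. ∎

### A.3 Proof of Theorem 3

Let $F(s)$ be the Bernoulli($\eta$) variable that makes an Infectious person's test positive on day $s$. Let $h^\circ(\text{tested},\text{positive})$ be any survey score. Its error for a person of status $z\in\{0,1\}$ has the law of
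$$\phi_z=h^\circ\big(A(t),\,zA(t)F(t)\big)-z.$$
Define a score for the repeated-testing program by
$$h=\begin{cases}h^\circ(A(t),A(t)Y(t))&\text{if nonremoved on day }t,\\ (1-q)h^\circ(0,0)+q\{\eta h^\circ(1,1)+(1-\eta)h^\circ(1,0)\}-1&\text{if }\tau<t,\\ 0&\text{otherwise.}\end{cases}$$

Fix a deterministic one-person epidemic, and condition on $A(s),F(s)$ for $s\le r$. The later variables keep their law. Until the next positive test, the inputs follow a fixed path. There are three cases, according to the state on day $t$ along this path.

1. *Removed.* The person is Removed on all of days $r+1,\dots,t$, and $h-\psi=0$.
2. *Well.* The person is never Infectious on these days and cannot test positive, so $h-\psi=\phi_0$.
3. *Infectious.* Let $s_0$ be the first nonremoved day after $r$, and let $\mathcal G_s$ be generated by $A(u),F(u)$ for $s_0\le u\le s$. Then $\tau\wedge t$ is a stopping time, and the definition of $q$ gives $h-\psi=\mathbb E[\phi_1\mid\mathcal G_{\tau\wedge t}]$.

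By Jensen's inequality, every convex function $\ell$ satisfies
$$\max_{P\in\mathcal P}P\ell(h-\psi)\le\max\{\ell(0),\ \mathbb E\ell(\phi_0),\ \mathbb E\ell(\phi_1)\}. \tag{5}$$

(a) Apply (5) with $\ell(x)=e^{\pm\lambda x}$, $\pm x$ and $x^2$, noting that exponential risks are at least one. This shows that unbiased survey scores give unbiased scores, and that $a_\lambda$ and $v$ are at most their survey values.

Conversely, consider epidemics with no symptoms, no calls and no infections before day $t$. Their data are survey data together with earlier appointments, whose law given $A(t)$ is known and unrelated to infection. Averaging over those appointments cannot increase a convex risk. Theorem 2 therefore gives the reverse inequalities.

The unbiased survey scores are $h^\circ(A,Y)=c+A(Y/\eta-c)/\pi$. Their error variances at $z=0$ and $z=1$ are the two terms in the formula for $v$.

(b) Take $c=0$, which gives (2), $\phi_0=0$ and $\phi_1=A(t)F(t)/p-1$. The variable $Z=\psi+\mathbb 1\{\tau<t\}$ is the indicator of case 3. Hence $P(h-\psi)^2\le(1/p-1)PZ$ on $\mathcal P$, and (1) gives the bound. The variance estimator follows from (1), the unbiasedness of $h$, and the identity $(h-\psi)^2=h^2-2A(t)Y(t)/p+\psi$.

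(c) The same three cases give $P\exp\{\lambda(h-\psi)-Z\kappa(\lambda)\}\le1$ on $\mathcal P$ for all real $\lambda$. Apply Theorem 1(a), integrate with respect to $\nu$, and use Markov's inequality with $\sum_iZ_i=I_++Y_*$. The set is an interval because the integral is convex in $x$. ∎

### A.4 Proof of Theorem 4

Let $\delta(P,Q)=1-\sum_o\{P^O(o)Q^O(o)\}^{1/2}$. This function is jointly convex, and its square root obeys the triangle inequality. We first show that
$$\log\rho_\lambda(P,Q)\le\frac\lambda2(Q\psi-P\psi)+\frac{\lambda^2}4-\frac{\delta(P,Q)}2. \tag{6}$$

Let $P'\propto e^{-\lambda\psi}P$ and $Q'\propto e^{\lambda\psi}Q$ be the tilted laws. Then
$$\rho_\lambda(P,Q)=(Pe^{-\lambda\psi}\,Qe^{\lambda\psi})^{1/2}\{1-\delta(P',Q')\}.$$
A Bernoulli cumulant function has second derivative at most $1/4$. The logarithm of the first factor is therefore at most $\lambda(Q\psi-P\psi)/2+\lambda^2/8$. For the same reason,
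$$\delta(P,P')\le1-Pe^{-\lambda\psi/2}/(Pe^{-\lambda\psi})^{1/2}\le\lambda^2/32,$$
and likewise for $Q$. The triangle inequality gives $\delta(P',Q')\ge\delta(P,Q)/2-\lambda^2/8$, which proves (6).

(a) Suppose that $Q\psi-P\psi>2\varepsilon$. The assumed estimator then distinguishes $P$ from $Q$ with both error probabilities at most $0.1$. This forces $(1-\delta)^m\le2\sqrt{0.09}=0.6$, and so $\delta\ge0.4/m$.

Put $\varepsilon'=\varepsilon+m^{-1/2}$, and let $G(\lambda;P,Q)$ be the right side of (6) plus $1/(6m)-\lambda\varepsilon'$. If $\delta\ge0.4/m$, then $G\le-1/(30m)$ at $\lambda=0$. Otherwise $Q\psi-P\psi\le2\varepsilon$, and the same bound holds at $\lambda=m^{-1/2}$.

Fix $\theta,\theta'$. The function $G$ is convex in $\lambda$ and concave in $(P,Q)$, so a single $\lambda$ makes it negative on all of $\mathcal P_\theta\times\mathcal P_{\theta'}$. By continuity we may take $\lambda>0$. Apply Lemma 1 with $a=\exp\{\lambda\varepsilon'-1/(6m)\}$, and then Theorem 1(a) and Markov's inequality. We obtain an estimator $H_{\theta\theta'}$ such that, under every epidemic, both
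$$\mathbb P_\theta[H_{\theta\theta'}>I_++M\varepsilon']\quad\text{and}\quad\mathbb P_{\theta'}[H_{\theta\theta'}<I_+-M\varepsilon']$$
are at most $e^{-M/(6m)}\le\alpha/(2N)$.

Set $\hat I=\min_\theta\max_{\theta'}H_{\theta\theta'}$. If the true program is $\theta_0$, then
$$\min_\theta H_{\theta\theta_0}\le\hat I\le\max_{\theta'}H_{\theta_0\theta'}.$$
A union bound over at most $2N$ events completes the proof.

(b) Divide $[0,1]^d$ into $N$ cubes of side at most $\alpha/(bM)$. Choose a point of $\Theta$ from each cube that meets $\Theta$, and apply (a) to these points. Run the true program and its representative with the same epidemic and the same random variables. The runs agree until some comparison has different outcomes. There are at most $bM$ comparisons, so this has probability at most $\alpha$. ∎

### A.5 Proof of Theorem 5

(a) Let $A_i$ indicate a day-$t$ appointment, and let $Z_i$ indicate infection by day $t$. Then $A_iZ_i=Y_i(t)$ is observed, and $I_+=\sum_iZ_i-R_+$. With sums over stratum $j$, define
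$$U_j=\sum Z_i(A_i/\pi_j-1),\qquad U_j'=\sum(A_i/\pi_j-1),\qquad E_j=n_j\hat p_j-\sum Z_i .$$

In a deterministic one-person epidemic, the stratum and $Z$ are nonrandom, because there is no positive test before infection. Thus $U_j$ and $U_j'$ are sums of null functions. By Theorem 1(b), each has second moment at most $\mathbb En_j/\pi_-$.

With known $\pi_j$, weight each day-$t$ positive by $1/\pi_j$ and subtract $R_+$. The error is $\sum_jU_j$, again a sum of null functions, with second moment at most $M/\pi_-$.

Since $\sum A_i(Z_i-\hat p_j)=0$, we have $E_j=U_j-\hat p_jU_j'$. Hence
$$\mathbb EE_j^2\le4\,\mathbb En_j/\pi_- . \tag{7}$$
The error of $\hat I^{\mathrm{HT}}$ is $\sum_jE_j$, so its mean squared error is at most $4dM/\pi_-$.

Without transmission, condition on the strata and appointments. The $Z_i$ are then independent, and identically distributed within each stratum. Let $a_j=\sum A_i$. The $E_j$ with $a_j\ge1$ are independent, with mean zero and variance at most $n_j^2/(4a_j)$. Since
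$$\mathbb E[\mathbb 1\{a_j\ge1\}/a_j\mid n_j]\le2/\{(n_j+1)\pi_j\},$$
their sum has second moment $O(M)$. The sum over untested strata has second moment at most $d\sum_j\mathbb E\,n_j^2(1-\pi_-)^{n_j}=O(d^2)$. This proves (a).

For (b), we first treat a single stratum.

**Lemma 2.** *There are $n_0$ and $c>0$, depending only on $\pi_\pm$, with the following property. For one stratum of size $n\ge n_0$, there are two ways, $\mathbb P^+$ and $\mathbb P^-$, of drawing $\pi\in[\pi_-,\pi_+]$ and then running an epidemic, such that the observed data have the same law and $\mathbb E^-I_+-\mathbb E^+I_+\ge c\sqrt n$.*

*Proof. Step 1: the epidemics.* Draw $\pi$ uniformly. Independently draw $(l,w)$ uniformly among pairs of nonnegative integers with $l+w\le n$. Split the stratum uniformly at random into groups 1, 2 and 3, of sizes $n-l-w$, $l$ and $w$.

Group 1 becomes Infectious on day 1. By the end of day $t-1$, the signals reveal the number $k$ of its members who are still undetected. The state $\sigma=(\pi,k,l,w)$ has density
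$$\varrho(\sigma)=\frac{\mathrm{Bin}(k;\,n-l-w,\pi)}{(\pi_+-\pi_-)\binom{n+2}2}.$$
Integrals over $\sigma$ will mean integration over $\pi$ and summation over $(k,l,w)$.

On day $t$, group 2 becomes Infectious. Under $\mathbb P^\pm$, group 3 is spared with probability $\{1\pm f(\sigma)\}/2$, and otherwise becomes Infectious too. For each fixed $\pi$ and any $|f|\le1$, this is an epidemic in the sense of Assumption 2.

For an observable event $B$, let $\Phi_B(\sigma)$ be its conditional probability when group 3 is spared, minus its conditional probability when group 3 is not spared. Then
$$\mathbb P^+(B)-\mathbb P^-(B)=\int f\varrho\,\Phi_B,\qquad\mathbb E^-I_+-\mathbb E^+I_+=\int f\varrho\,w. \tag{8}$$

*Step 2: an operator that annihilates the data.* Define shifts of $(k,l,w)$ by $e_1=(1,-1,0)$, $e_2=(1,0,-1)$ and $e_3=(0,1,-1)$, with coefficients $(c_1,c_2,c_3)=(\pi l,\pi w,-w)$. Set
$$\mathcal L\Phi(\sigma)=\sum_{j=1}^3c_j(\sigma)\{\Phi(\sigma+e_j)-\Phi(\sigma)\}-\pi(1-\pi)\,\partial_\pi\Phi(\sigma).$$
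A coefficient vanishes whenever its shift leaves the state space.

Consider the numbers of earlier positives, day-$t$ positives and day-$t$ negatives. Given these three counts, the observed records are arranged uniformly at random and the earlier test days are uniform, whatever the state and the fate of group 3. When group 3 is spared, the counts have generating function
$$G=x^{n-k-l-w}\,y^k\,\beta_y^{\,l}\,\beta_z^{\,w},\qquad\beta_y=1-\pi+\pi y,\quad\beta_z=1-\pi+\pi z .$$
When it is not spared, the generating function is the same with $z=y$. The shifts preserve $k+l+w$, so
$$\frac{\mathcal LG}{G}=\frac l{\beta_y}\big\{\pi(y-\beta_y)-\pi(1-\pi)(y-1)\big\}+\frac w{\beta_z}\big\{\pi(y-\beta_z)-(\beta_y-\beta_z)-\pi(1-\pi)(z-1)\big\}.$$
Both braces are zero. Comparing coefficients, and computing $\mathcal Lw$ directly, gives
$$\mathcal L\Phi_B=0\ \text{ for every }B,\qquad\mathcal Lw=(1-\pi)w. \tag{9}$$

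*Step 3: the choice of $f$.* Fix a smooth, nonnegative, nonzero function $\chi$ with compact support in $(\pi_-,\pi_+)\times(\tfrac14,\tfrac13)^2\times(-1,1)$. Put
$$g(\sigma)=\chi\Big(\pi,\ \frac ln,\ \frac wn,\ \frac{k-\pi(n-l-w)}{\sqrt n}\Big).$$
For large $n$, the support of $g$ is far from the boundary of the state space. Summation and integration by parts therefore give $\int g\,\mathcal L\Phi=\int\Phi\,\mathcal L^*g$, where
$$\mathcal L^*g(\sigma)=\sum_{j=1}^3\{(c_jg)(\sigma-e_j)-(c_jg)(\sigma)\}+\partial_\pi\{\pi(1-\pi)g(\sigma)\}.$$

Each $c_j$ is $O(n)$ and changes by $O(1)$ under a shift. The function $g$ is bounded and changes by $O(n^{-1/2})$ under a shift, and $\partial_\pi g=O(\sqrt n)$. Hence $|\mathcal L^*g|=O(\sqrt n)$.

On the support of $\mathcal L^*g$, the size $n-l-w$ is of order $n$, and $k$ is within $O(\sqrt n)$ of its binomial mean. By Stirling's formula, $\varrho$ is at least a constant times $n^{-5/2}$ there. For a small enough constant $c_0>0$, the function
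$$f=c_0\,n^{-3}\,\mathcal L^*g/\varrho$$
thus satisfies $|f|\le1$.

By (9), the first integral in (8) is zero, and the second is $c_0n^{-3}\int(1-\pi)wg$. Riemann sums give $\int g\sim n^{5/2}\int\chi$, and $w\ge n/4$ on the support of $g$. The second integral is therefore at least $c\sqrt n$. ∎

(b) Divide the population as evenly as possible among $d'=\min(d,\lfloor M/n_0\rfloor)$ strata, noting that $d'\ge d/(2n_0)$. Apply Lemma 2 independently in each stratum, with a common sign. The two resulting laws of the data coincide, while
$$\Gamma=\mathbb E^-I_+-\mathbb E^+I_+\ge cd'\sqrt{\lfloor M/d'\rfloor}\ge c'\sqrt{dM}.$$
The two biases of any estimator differ by $\Gamma$, so one has absolute value at least $\Gamma/2$. That bias is an average over $(\pi_j)$, so some fixed $(\pi_j)$ gives a bias at least as large.

For the probability bound, let $b^\pm=\mathbb E^\pm(\hat I^{\mathrm{HT}}-I_+)$, so that $b^+-b^-=\Gamma$. By independence of the strata and (7), the variance of $\hat I^{\mathrm{HT}}-I_+$ is at most $4M/\pi_-$ under either sign.

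The statistic $\hat I-\hat I^{\mathrm{HT}}$ has the same law under both signs, and the two events $\{|\hat I-\hat I^{\mathrm{HT}}+b^\pm|<\Gamma/2\}$ are disjoint. One of them has probability at most $1/2$. For that sign, Chebyshev's inequality gives
$$\mathbb P^\pm\big[|\hat I-I_+|\ge\Gamma/4\big]\ge\frac12-\frac{64M}{\pi_-\Gamma^2},$$
which is at least $1/3$ when $d\ge C$. Again, some fixed $(\pi_j)$ gives at least this probability. ∎

### A.6 Proof of Theorem 6

By Theorem 1(c) and Pinsker's inequality, there are random laws $\tilde P\in\mathcal P$ with $\|\hat P-\tilde P\|=O_p(M^{-1/2})$. In particular, $P_0\in\mathcal P$.

The function $F(P)=\Psi(P^O)-P\psi$ vanishes near $P_0$ on the convex set $\mathcal P$. Its derivative at $P_0$ therefore vanishes in every direction $P-P_0$ with $P\in\mathcal P$. This says that
$$\phi=\dot\Psi(O)-\psi-P_0\{\dot\Psi(O)-\psi\}$$
is null. Continuous differentiability gives, with probability tending to one,
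$$(\hat I-I_+)/M=F(\hat P)-F(\tilde P)=\hat P\phi+o_p(M^{-1/2}).$$

We finish with the product method of McLeish (1974). For real $u$, let
$$\Pi=\prod_{j=1}^M\{1+\mathrm iu\phi(\xi_j)/\sqrt M\}.$$
Theorem 1(b) gives $\mathbb E\Pi=1$, and $|\Pi|\le\exp(u^2\|\phi\|_\infty^2/2)$. Expanding the logarithm,
$$\Pi=\exp\big\{\mathrm iu\sqrt M\hat P\phi+u^2\hat P\phi^2/2+O(M^{-1/2})\big\}.$$
Since $\hat P\phi^2\to P_0\phi^2$ in probability, bounded convergence yields $\mathbb E\exp(\mathrm iu\sqrt M\hat P\phi)\to\exp(-u^2P_0\phi^2/2)$. ∎

## References

Basse, G. W. and Airoldi, E. M. (2018). Limitations of design-based causal inference and A/B testing under arbitrary and network interference. *Sociological Methodology* 48.

Bojinov, I., Rambachan, A. and Shephard, N. (2021). Panel experiments and dynamic causal effects: A finite population perspective. *Quantitative Economics* 12.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.

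Goldreich, O. (1999). *Modern Cryptography, Probabilistic Proofs and Pseudorandomness.* Springer.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Annals of Statistics* 37.

Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lee, J., Yang, J., Rempala, G. A. and Schnell, P. M. (2026a). A counterfactual framework for estimating infectious disease prevalence under repeated testing with symptomatic and contact-tracing components. arXiv:2609.09389.

Lee, J., Rempala, G. A. and Schnell, P. M. (2026b). Kalman filtering and smoothing for improving precision in Horvitz–Thompson estimation of infectious disease prevalence. arXiv:2609.09325.

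Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.

Malenica, I., Coyle, J. R., van der Laan, M. J. and Petersen, M. L. (2022). Adaptive sequential surveillance with network and temporal dependence. arXiv:2212.02422.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability* 2.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Sävje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics* 49.

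Schnell, P. M., Wascher, M. and Rempala, G. A. (2024). Overcoming repeated testing schedule bias in estimates of disease prevalence. *Journal of the American Statistical Association* 119.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Wang, Y. and Jetsupphasuk, M. (2021). Causal inference in longitudinal data under unknown interference. arXiv:2106.15074.
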